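\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Gammam}{\boldsymbol{\Gamma}}
\newcommand{\Deltam}{\boldsymbol{\Delta}}
\newcommand{\Phim}{\boldsymbol{\Phi}}
\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\phiv}{\boldsymbol{\varphi}}
\newcommand{\rhov}{\boldsymbol{\rho}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
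\def\Tran{^\mathsf{T}}

\begin{document}

\title{Ranking with Heterogeneous Workers: a Short Proof that QUITE is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We consider the ranking of $N$ objects from pairwise comparisons made by workers whose reliabilities are unequal and unknown. Nordio, Tarable and Leonardi showed that, on suitable comparison graphs, one iteration of their QUITE algorithm is $(\epsilon,\delta)$-PAC with $O(\frac{N}{\epsilon^2}\log\frac{N}{\delta})$ comparisons. We give a short, self-contained proof with explicit constants. The error on each quality is a scaled average of errors on single pairs, so Jensen's inequality reduces its analysis to that of one binomial proportion. The same argument extends the result to random regular graphs, when different pairs go to different workers.
\end{abstract}}

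\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction and related work}}

\IEEEPARstart{T}{his} paper is about the number of noisy pairwise comparisons needed to sort a collection of objects. In the classical models~\cite{bradley,thurstone}, each object has a hidden quality, and a comparison favors the better object with a probability that grows with the quality gap. When the comparisons are collected from a crowd, that probability also depends on who is asked.

For identical workers, Christoforou et al.~\cite{LS} estimate the gap on each edge of a comparison graph and then fit the qualities by least squares (LS). They show that $O(\frac{N}{\epsilon^2}\log\frac N\delta)$ comparisons suffice on suitable graphs. Hendrickx et al.~\cite{HOS} had earlier analyzed LS for the Bradley-Terry-Luce (BTL) model through electrical currents. Entrywise bounds on general graphs are now also available for maximum likelihood~\cite{Chen,HLX,YM} and Rank Centrality~\cite{YM}. These concern other estimators and assume independent BTL answers.

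For unequal workers, Jin et al.~\cite{Jin} estimate qualities and reliabilities by alternating gradient steps. Nordio, Tarable and Leonardi~\cite{QUITE} introduce the LS-based algorithm QUITE. Their main theorem~\cite[Sect.~4.3]{QUITE} says that a single iteration, with unit weights, already attains the complexity of~\cite{LS}.\footnote{Our citations of~\cite{QUITE,LS}, and our comparison of proofs, refer to the arXiv versions.}

The only proof we know has two parts. The first shows that all edges are accurate simultaneously. It uses the moment generating function of a mixture, a mean-value argument, an asymptotic expansion and two regimes for $\delta$~\cite[App.~B]{QUITE}. The second imports Propositions 4.1--4.5 of~\cite{LS}, each proved there in its own appendix. These view the LS estimate as the reward of a random walk and transfer it to an equivalent estimator on an acyclic digraph.

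Our contributions are the following.
\begin{itemize}
\item We prove the PAC bound by one application of Jensen's inequality. No simultaneous control of the edges and no expansion is needed, and the bound holds for all $N$, $\epsilon$ and $\delta$.
\item We show directly that every graph condition of~\cite{LS} bounds the one constant in our estimate. Conservation of current replaces the rewards and the equivalent estimator. This completes the proof of the theorem.
\item As a supplement, we treat random regular graphs of fixed degree. QUITE is run on these graphs in~\cite{QUITE}, but they meet none of those conditions.
\end{itemize}

The tools are not new. The linear error formula and the graph conditions come from~\cite{LS}, and the $\ell_1$ and $\ell_2$ norms of currents are used in~\cite{HOS}. Handling dependent summands by convexity goes back to Hoeffding~\cite[Sect.~5]{Hoeffding}, and Janson~\cite{Janson} combines it with a coloring. The supplement also uses classical sign symmetrization, and random relabeling of a comparison graph, which appears in~\cite{selfplay} as well.

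Section~\ref{sec:model} fixes the model, and Section~\ref{sec:quite} states the theorem as two propositions. Section~\ref{sec:regular} deals with random regular graphs, and Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendices~\ref{app:main} and~\ref{app:graphs}. Appendix~\ref{app:regular} proves the supplement, and Appendix~\ref{app:bim} shortens the derivation of the Cram\'er-Rao bound of~\cite{QUITE}.

\subsection{Mathematical notation}
Vectors and matrices are set in bold. We write $\uv_i$ for the $i$-th unit vector, $\onev$ for the all-one vector and $\Id$ for the identity. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. Logarithms are natural.

\section{System description}\label{sec:model}
There are $N\ge2$ objects with qualities $q_1,\dots,q_N$, any two of which differ by at most a constant $B$. The compared pairs are the edges $e=(i_e,j_e)$, $e=1,\dots,E$, of a connected graph $\Gc$, and $d_e=q_{i_e}-q_{j_e}$. The incidence matrix $\Gammam$ has columns $\uv_{i_e}-\uv_{j_e}$.

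Pair $e$ is given to a set $\Kc_e$ of at least $W$ workers. These sets are chosen in advance and may overlap arbitrarily. The reliabilities $\rho_k>0$ of the workers are i.i.d. Given the reliabilities, all answers are independent, and worker $k$ prefers $i_e$ to $j_e$ with probability $F(\rho_kd_e)$. Here $F$ is strictly increasing and $F(-x)=1-F(x)$, as in the BTL and Thurstone models. We treat the qualities as fixed; random qualities are covered by conditioning on them.

Let $G(d)=\EE[F(\rho d)]$, where $\rho$ is a generic reliability. The hypothesis of~\cite{QUITE} is that $G$ is differentiable with $\inf G'>0$. Since $G$ is bounded, the infimum cannot be over the whole line. As in~\cite{LS}, it is over the range of quality differences:
\begin{equation}\label{eq:gamma}
G'(d)\ge\gamma>0\qquad\text{for } |d|\le B .
\end{equation}

An algorithm is $(\epsilon,\delta)$-PAC if, with probability greater than $1-\delta$, it ranks $i$ above $j$ for all $i,j$ with $q_i>q_j+\epsilon$. We assume $\epsilon<B$, since otherwise any ranking will do. Following~\cite{QUITE,LS}, the algorithm is \emph{asymptotically optimal} if it achieves this with $O(\frac N{\epsilon^2}\log\frac N\delta)$ comparisons.

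\section{Single-iteration QUITE}\label{sec:quite}
We first recall the algorithm and the graphs for which the theorem is asserted, and then state the guarantees.

\subsection{The algorithm}
Let $\widehat p_e$ be the fraction of the workers in $\Kc_e$ who prefer $i_e$. QUITE sets $\widehat d_e=G^{-1}(\widehat p_e)$. If $\widehat p_e$ lies outside $G([-B,B])$, we let $\widehat d_e$ be the corresponding endpoint $\pm B$. Appendix~\ref{app:main} shows that the theorem also holds without this truncation. The objects are then sorted according to the minimizer $\widehat\qv$ of
\[
\sum_{e=1}^E\bigl(\widehat q_{i_e}-\widehat q_{j_e}-\widehat d_e\bigr)^2
\qquad\text{subject to }\widehat q_N=0 .
\]
The errors on pairs and on objects are
\[
z_e=\widehat d_e-d_e,\qquad x_i=\widehat q_i-(q_i-q_N).
\]

Let $\Gammam_0$ be $\Gammam$ without its last row. Since $\Gc$ is connected, $\Lm=\Gammam_0\Gammam_0\Tran$ is invertible. Define
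\[
\Phim=\Lm^{-1}\Gammam_0,\qquad
\Lambda_i=\sum_e|\Phi_{ie}|,\qquad
\Lambda=\max_{i<N}\Lambda_i .
\]
Note that $\Phim\Gammam_0\Tran=\Id$. Applying this identity to the vector of graph distances from node $N$ gives
\begin{equation}\label{eq:dist}
\Lambda_i\ge\operatorname{dist}(i,N)\ge1 .
\end{equation}

\subsection{Graph conditions from the literature}
The statement in~\cite{QUITE} does not mention the graph, but some restriction is necessary. Take a path, with a new worker for every answer. The two quality vectors $q_j=\pm2\epsilon j/(N-1)$ require opposite orders of the end nodes. The laws of their answers are at Kullback-Leibler divergence $O(W\epsilon^2/N)$, so any algorithm needs $W=\Omega(N/\epsilon^2)$ when $\delta\le1/4$.

The proof in~\cite{QUITE} takes its restrictions from~\cite[Props.~4.2 and~4.5]{LS}. To state them, let $\Dm$ be the diagonal matrix of the degrees of nodes $1,\dots,N-1$. Then $\Tm=\Id-\Dm^{-1}\Lm$ describes the simple random walk killed at $N$.

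For a source $i<N$, let $\thetav=\Lm^{-1}\uv_i$ and $\theta_N=0$, so that $\Phi_{ie}=\theta_{i_e}-\theta_{j_e}$. The \emph{current} from a node $u$ to a neighbor $v$ is $c_{uv}=\max(\theta_u-\theta_v,0)$. The \emph{current walk} moves from $u$ to $v$ with probability proportional to $c_{uv}$, and stops at $N$.

The requirements are $E=O(N)$ and any one of the following, with constants independent of $N$.
\begin{itemize}
\item[C1] $\|(\Id-\Tm)^{-1}\av\|_\infty$ is bounded over all vectors $\av$ of this form: $a_u$ is the average of $A_{uv}$ over the neighbors $v$ of $u$, where $A_{uv}=-A_{vu}\in[-1,1]$.
\item[C2] $\|(\Id-\Tm)^{-1}\|_\infty$ is bounded.
\item[C3] For each source $i$, all paths from $i$ to $N$ that follow the current have at most $h$ edges.
\item[C4] For each source, and from each node that emits current, one step of the current walk reaches a proximal node with probability at least $\alpha>0$. A node is \emph{proximal} if the walk from it reaches $N$ within $h$ steps with probability at least $\tau>0$.
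\end{itemize}
In~\cite{LS}, C1 and C2 are conditions (i$'$) and (i) of Proposition~4.2, while C3 and C4 are those of Proposition~4.5.\footnote{The matrix $A$ in (i$'$) stands for the edge errors, so we read its normalization entrywise. Proposition~4.5 speaks of a ``fraction'' of proximal neighbors, which we measure by transition probability. The conclusion of that proposition is (i$'$), so no reading of it admits graphs beyond C1. It also assumes a bounded diameter, which we do not use.}

\subsection{Theoretical guarantees}

\begin{proposition}\label{prop:main}
Assume~\eqref{eq:gamma}. For every connected graph and every assignment with at least $W$ workers per pair,
\begin{equation}\label{eq:main}
\PP\Bigl(\max_i|x_i|\ge\frac\epsilon2\Bigr)
<2N\exp\Bigl(-\frac{\gamma^2\epsilon^2W}{2\Lambda^2}\Bigr).
\end{equation}
Hence single-iteration QUITE is $(\epsilon,\delta)$-PAC with
\[
W=\Bigl\lceil\frac{2\Lambda^2}{\gamma^2\epsilon^2}\log\frac{2N}\delta\Bigr\rceil
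\]
workers per pair. It is asymptotically optimal whenever $E=O(N)$ and $\Lambda=O(1)$.
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{proposition}\label{prop:graphs}
Each of C1--C4 implies $\Lambda=O(1)$. More precisely, the supremum in C1 equals $\Lambda$ and is at most $\|(\Id-\Tm)^{-1}\|_\infty$. Under C3 we have $\Lambda\le h$, and under C4 we have $\Lambda\le(h+1)/(\alpha\tau)$.
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:graphs}.
\end{IEEEproof}

Together, the two propositions give the theorem of~\cite{QUITE}. For a concrete family, let node $N$ be adjacent to all other nodes, and let those have degree at most $\Delta$, as in a star or a wheel. Then $E\le\Delta N$ and $\|\Tm\|_\infty\le1-1/\Delta$, so $\Lambda\le\Delta$.

\section{QUITE on random regular graphs}\label{sec:regular}
If all degrees are bounded, \eqref{eq:dist} gives $\Lambda=\Omega(\log N)$, so C1--C4 fail. When workers are not shared too widely, a random placement of the objects removes this obstacle. The relevant quantity becomes $R=\max_{i<N}[\Lm^{-1}]_{i,i}$, the largest effective resistance to node $N$. Let $\lambda_2$ be the second smallest eigenvalue of the Laplacian $\Gammam\Gammam\Tran$.

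\begin{proposition}\label{prop:regular}
Assume~\eqref{eq:gamma}, and suppose that each edge shares a node or a worker with fewer than $\chi$ other edges. Place the objects on the nodes by an independent, uniformly random permutation. Then~\eqref{eq:main} holds with $\chi R$ in place of $\Lambda^2$, the probability being also over the placement. Moreover, $R\le2/\lambda_2$.
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:regular}.
\end{IEEEproof}

Fix $D\ge3$ and $\eta>0$, and draw a uniform simple $D$-regular graph on $N$ nodes, with $ND$ even. Friedman's theorem~\cite{Friedman,Bordenave} says that its second largest adjacency eigenvalue is at most $2\sqrt{D-1}+\eta$, with probability tending to one. As $2\sqrt{D-1}<19D/20$, we get $\lambda_2\ge D/20$ with probability tending to one. If this fails, we redraw the graph, which costs no comparisons.

When different pairs go to different workers, we can take $\chi=2D-1$, so $\chi R<80$. It is then enough to put $\lceil\frac{160}{\gamma^2\epsilon^2}\log\frac{2N}{\delta}\rceil$ workers on each of the $ND/2$ pairs, and the algorithm is again asymptotically optimal. We make no such claim for these graphs when workers are shared arbitrarily.

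\section{Conclusion}\label{sec:conclusion}
The optimality of single-iteration QUITE rests on two facts. On a single pair, a heterogeneous crowd answers exactly like a homogeneous one with law $G$. The LS step then only averages and rescales the errors on pairs, and convexity controls such averages whatever their dependence. The later iterations of QUITE, whose weights depend on the data, lie outside both the original theorem and our analysis.

\appendices

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
\emph{One pair.} The workers in $\Kc_e$ have independent reliabilities. Their answers on pair $e$ are therefore i.i.d., each favoring $i_e$ with probability $G(d_e)$. Put $y_e=\widehat p_e-G(d_e)$. The value $G(\widehat d_e)$ is the projection of $\widehat p_e$ onto an interval containing $G(d_e)$, so~\eqref{eq:gamma} gives
\begin{equation}\label{eq:lip}
\gamma|z_e|\le|G(\widehat d_e)-G(d_e)|\le|y_e| .
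\end{equation}
Hoeffding's lemma~\cite{Hoeffding} states that $\EE\exp(s(X-\EE X))\le\exp(s^2/8)$ for a Bernoulli variable $X$ and all real $s$. (The logarithm of the left side vanishes at $0$ with its first derivative. Its second derivative is a Bernoulli variance, hence at most $1/4$.) Since $y_e$ is the mean of at least $W$ independent centered Bernoulli variables,
\begin{equation}\label{eq:pair}
\EE\cosh(sz_e)\le\EE\cosh\frac{sy_e}{\gamma}
\le\exp\Bigl(\frac{s^2}{8\gamma^2W}\Bigr).
\end{equation}

\emph{One object.} The normal equations give $(\widehat q_i)_{i<N}=\Phim\widehat\dv$, and $\Phim\Gammam_0\Tran=\Id$ gives $(q_i-q_N)_{i<N}=\Phim\dv$. Hence $x_i=\sum_e\Phi_{ie}z_e$. This is an average of the numbers $\pm\Lambda_iz_e$ with weights $|\Phi_{ie}|/\Lambda_i$. As $\cosh$ is even and convex,
\begin{equation}\label{eq:jensen}
\begin{split}
\EE\cosh(sx_i)&\le\sum_e\frac{|\Phi_{ie}|}{\Lambda_i}\,\EE\cosh(s\Lambda_iz_e)\\
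&\le\exp\Bigl(\frac{s^2\Lambda^2}{8\gamma^2W}\Bigr).
\end{split}
\end{equation}

\emph{The ranking.} Markov's inequality with $s=2\gamma^2\epsilon W/\Lambda^2$ yields
\begin{align*}
\PP\Bigl(|x_i|\ge\frac\epsilon2\Bigr)
&\le2\exp\Bigl(\frac{s^2\Lambda^2}{8\gamma^2W}-\frac{s\epsilon}2\Bigr)\\
&=2\exp\Bigl(-\frac{\gamma^2\epsilon^2W}{2\Lambda^2}\Bigr).
\end{align*}
Summing over $i<N$ proves~\eqref{eq:main}, because $x_N=0$. If all $|x_i|<\epsilon/2$, then $q_i>q_j+\epsilon$ implies $\widehat q_i>\widehat q_j$. With $W$ workers per pair, the number of comparisons is $EW$. \hfill$\blacksquare$

\medskip
\emph{Remark (no truncation).} Suppose that $G$ is inverted on the whole line, with arbitrary values where the inverse is undefined. The ratio $(G(x)-G(B))/(x-B)$ is positive and continuous on $(B,2B]$, and tends to $G'(B)>0$ as $x\to B$. By~\eqref{eq:gamma} and symmetry, there is thus $\gamma'>0$ such that $|G(x)-G(d)|\ge\gamma'|x-d|$ for $|d|\le B$ and $|x|\le2B$. This is all that~\eqref{eq:lip} needs, so the proof applies with $\gamma'$ to truncation at $\pm2B$.

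The two estimators differ only if some $|y_e|$ exceeds $\gamma'B$. By the second inequality in~\eqref{eq:pair} and Markov's inequality, this has probability at most $2E\exp(-2\gamma'^2B^2W)$. Since $\epsilon<B$ and $\Lambda\ge1$, the bound~\eqref{eq:main} holds without truncation, with $\gamma'$ for $\gamma$ and $N+E$ for $N$. The order of the complexity is unchanged.

\section{Proof of Proposition~\ref{prop:graphs}}\label{app:graphs}
\emph{C1 and C2.} The vectors in C1 are exactly $\av=\Dm^{-1}\Gammam_0\zv$ with $\|\zv\|_\infty\le1$. For these, $(\Id-\Tm)^{-1}\av=\Phim\zv$, so the supremum is $\|\Phim\|_\infty=\Lambda$. It is at most $\|(\Id-\Tm)^{-1}\|_\infty$ because $\|\av\|_\infty\le1$.

\emph{C3 and C4.} Fix a source $i$, and let $\varphi_u=\sum_vc_{uv}$ be the current leaving node $u<N$. No current leaves $N$, since $\Lm^{-1}=\sum_{n\ge0}\Tm^n\Dm^{-1}$ has nonnegative entries. Therefore $\Lambda_i=\phiv\Tran\onev$.

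For $u,v<N$, let $P_{uv}=c_{uv}/\varphi_u$, with $P_{uv}=0$ if no current goes from $u$ to $v$. The equation $\Lm\thetav=\uv_i$ says that outflow equals inflow at each node other than $N$, except for one extra unit leaving $i$. That is,
\begin{equation}\label{eq:kirchhoff}
\phiv\Tran=\uv_i\Tran+\phiv\Tran\Pm .
\end{equation}
In particular, the current walk can stop only at $N$. Suppose that, from every node that emits current, it reaches $N$ within $m$ steps with probability at least $p$. Iterating~\eqref{eq:kirchhoff} $m$ times,
\[
\Lambda_i=\sum_{n=0}^{m-1}\uv_i\Tran\Pm^n\onev+\phiv\Tran\Pm^m\onev
\le m+(1-p)\Lambda_i ,
\]
so $\Lambda_i\le m/p$.

Under C4, take $m=h+1$ and $p=\alpha\tau$. Under C3, take $m=h$ and $p=1$. Indeed, tracing the current backward from an emitting node increases $\theta$, and by~\eqref{eq:kirchhoff} it can end only at $i$. Every walk is thus the final part of a path from $i$ to $N$. \hfill$\blacksquare$

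\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}
We repeat Appendix~\ref{app:main} with matchings in place of single pairs. Now $q_u$ denotes the random quality placed at node $u$. Greedy coloring splits the edges into at most $\chi$ classes, such that edges of one class share neither a node nor a worker.

Fix a class $\Mc$. Given $\qv$, the errors $z_e$, $e\in\Mc$, are independent. Exchanging the two objects at the ends of an edge $e\in\Mc$ preserves the law of $\qv$. It negates $d_e$ and leaves the other differences in $\Mc$ unchanged. Since $G(-d)=1-G(d)$, it turns the conditional law of $\widehat p_e$ into that of $1-\widehat p_e$, and so the conditional law of $z_e$ into that of $-z_e$. Hence the law of $(z_e)_{e\in\Mc}$ is invariant under all sign changes.

Fix $i<N$, and put
\[
X_\Mc=\sum_{e\in\Mc}\Phi_{ie}z_e,\qquad
b_\Mc=\Bigl(\sum_{e\in\Mc}\Phi_{ie}^2\Bigr)^{1/2}.
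\]
Averaging over the signs, and then using independence and~\eqref{eq:pair} given $\qv$, we obtain
\[
\EE\cosh(sX_\Mc)=\EE\prod_{e\in\Mc}\cosh(s\Phi_{ie}z_e)
\le\exp\Bigl(\frac{s^2b_\Mc^2}{8\gamma^2W}\Bigr).
\]
Discard the classes with $b_\Mc=0$, and let $b=\sum_\Mc b_\Mc$. Then $x_i$ is the average of the numbers $bX_\Mc/b_\Mc$ with weights $b_\Mc/b$. Convexity gives the final bound of~\eqref{eq:jensen} with $b^2$ in place of $\Lambda^2$. By Cauchy-Schwarz and $\Phim\Phim\Tran=\Lm^{-1}$,
\[
b^2\le\chi\sum_e\Phi_{ie}^2=\chi[\Lm^{-1}]_{i,i}\le\chi R .
\]
The last step of Appendix~\ref{app:main} now proves the first claim.

The second claim is standard~\cite{Chandra}. With source $i$, we have $\theta_i=[\Lm^{-1}]_{i,i}$ and $\theta_N=0$. Writing $\bar\theta$ for the mean of $\theta_1,\dots,\theta_N$,
\[
\theta_i=\sum_e(\theta_{i_e}-\theta_{j_e})^2
\ge\lambda_2\sum_{u=1}^N(\theta_u-\bar\theta)^2\ge\frac{\lambda_2\theta_i^2}{2},
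\]
so $\theta_i\le2/\lambda_2$. \hfill$\blacksquare$

\section{The Bayesian information matrix}\label{app:bim}
The other result of~\cite{QUITE}, in its Section~3, is the matrix whose inverse gives the Bayesian Cram\'er-Rao bound. It is not needed above, but it too has a short derivation. We use the textbook rank-one form of the Bernoulli information and keep the parity argument of~\cite{QUITE}.

Let the qualities be i.i.d.\ with density $f_q$, independent of the reliabilities, which have density $f_\rho$. Let $d=q_1-q_2$ and $J=F'^2/(F(1-F))$, and let $n_k$ be the number of pairs given to worker $k$. We assume that the derivatives and expectations below exist.

\begin{proposition}
The expected negative Hessian, with respect to $(\qv,\rhov)$, of the joint log-density of answers and parameters is block diagonal. Its blocks are $\Gammam\Deltam_q\Gammam\Tran+\beta_q\Id$ and $\Deltam_\rho+\beta_\rho\Id$, where $\Deltam_q$ and $\Deltam_\rho$ are diagonal and
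\begin{align*}
[\Deltam_q]_{e,e}&=|\Kc_e|\,\EE[\rho^2J(\rho d)], &
\beta_q&=-\EE[(\log f_q)''(q)],\\
[\Deltam_\rho]_{k,k}&=n_k\,\EE[d^2J(\rho d)], &
\beta_\rho&=-\EE[(\log f_\rho)''(\rho)].
\end{align*}
\end{proposition}
\begin{IEEEproof}
Given the parameters, a binary answer of probability $p$ contributes
\[
-p\nabla^2\log p-(1-p)\nabla^2\log(1-p)=\frac{\nabla p\,(\nabla p)\Tran}{p(1-p)},
\]
because the terms in $\nabla^2p$ cancel. For $p=F(\rho_kd_e)$ this is $J(\rho_kd_e)\vv\vv\Tran$, where $\vv$ stacks $\rho_k\Gammam\uv_e$ and $d_e\uv_k$. The off-diagonal blocks carry the factor $\rho_kd_eJ(\rho_kd_e)$. It has mean zero, since $J$ is even and $d_e$ is symmetric and independent of $\rho_k$. Summing the diagonal blocks over the answers gives $\Gammam\Deltam_q\Gammam\Tran$ and $\Deltam_\rho$. The product priors add $\beta_q\Id$ and $\beta_\rho\Id$.
\end{IEEEproof}

\end{document}
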